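# Simultaneous confidence bands of optimal width for regression with missing covariates when positivity fails

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study nonparametric regression with covariates missing at random when the selection probability is unknown and may approach or equal zero. For every sample size, response distribution and selection probability satisfying a piecewise monotonicity condition, we determine the smallest width of a valid simultaneous confidence band up to constant factors. One band, which uses neither the response distribution nor the selection probability, attains this width and has finite sample coverage. It trims hot deck weights separately at each resolution level. When the inverse probability weights are heavy-tailed, weighted smoothers with a single bandwidth lose a power of the sample size, however they are trimmed. A bootstrap version of our band is asymptotically exact and nearly optimal in a range that includes weights of infinite variance.

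*Key words and phrases:* Hot deck, Minimax lower bound, Missing at random, Simultaneous confidence band, Weak overlap.

## 1. Introduction

A simultaneous confidence band (SCB) answers questions about a regression curve as a whole, and its width decides which departures from a hypothesized shape can be seen. For fully observed data, both the construction of SCBs and the limits on their width are well understood; see Bickel and Rosenblatt (1973), Johnston (1982), Stone (1982) and Low (1997).

Let $(X_i,Y_i,\delta_i)_{i=1}^n$ be independent copies of $(X,Y,\delta)$, where $X\in[0,1]^d$ and
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad P(\delta=1\mid X,Y)=\pi(Y).\tag{1}$$
The response is always recorded, and $X_i$ is recorded when $\delta_i=1$. Wang et al. (1998) and Efromovich (2011) estimated $m$ in this setting. Cai et al. (2020) constructed an asymptotically exact SCB from the inverse probability weighted local linear estimator. They assumed that $\pi$ follows a correctly specified parametric model and is bounded away from zero.

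The second assumption, called positivity, fails for logistic and probit models with nonzero slope and Gaussian errors, including those in their simulations. Some lower bound or moment condition of this kind also underlies recent rate results for general missingness patterns (Chérief-Abdellatif and Näf (2026)) and for regression under a shift of the response distribution (Gogolashvili (2022)).

Much is known about the failure of positivity when the target is a scalar. Khan and Tamer (2010) showed that the root-$n$ rate can be lost. Ma and Wang (2020) and Dorn (2025) studied inference after trimming, and Armstrong and Kolesár (2021) and Mou et al. (2023) gave finite sample optimality results. For curves, Ma et al. (2023) and Dorn (2025) treat selection on the regressor, which leaves the regression function of the complete cases unchanged. Selection on the response changes that function. We know of no result on the optimal width of an SCB in model (1) without positivity.

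In this paper we determine that width. It is an explicit functional $W_n$ of the sample size, of $\pi$ and of the law $F$ of $Y$. The lower bound holds for each pair $(F,\pi)$, even when the pair is known. One band attains it for all pairs at once, with no loss of logarithmic factors. The parametric model and the positivity condition can therefore both be dropped, with no loss in order relative to an oracle who knows $(F,\pi)$. We also show that optimality requires a different kind of estimator: cases with large weights must be smoothed over larger regions than the others.

For an illustration, take $d=1$, twice differentiable functions, $N(0,\sigma^2)$ errors and $\pi(y)=\Phi(\alpha_0+\alpha_1y)$. If $1<\alpha_1^2\sigma^2<3/2$, the weights have infinite variance and weighted local linear smoothing loses a power of $n$. Our band still has the full data width $(\log n/n)^{2/5}$. Beyond $3/2$ the optimal width is $n^{-1/(1+\alpha_1^2\sigma^2)+o(1)}$.

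Several ingredients have precedents. Our weights are a form of the sequential hot deck (Andridge and Little (2010)) and are related to the spacing weights of Lewbel and Schennach (2007). Case-dependent bandwidths appear in Abramson (1982), and truncated summands for wavelet coefficients in Delyon and Juditsky (1996). The grouping of resolution levels follows generic chaining (Talagrand (2005)), and the lower bound uses the second moment method of Ingster and Suslina (2003).

Section 2 gives the bands and the main results, Section 3 works out examples, and Section 4 concludes. The Appendix contains the proofs.

## 2. Main Results

### 2.1 An SCB of optimal width

Let $p(x\mid y)$ be the density of $X$ given $Y=y$, and $f$ the density of $X$. Fix smoothness indices $0<\beta\le s$, for $p(\cdot\mid y)$ and $m$ respectively, and a known envelope function $a:\mathbb R\to[1,\infty)$. The basic choice is $a(y)=1+|y|$, or a constant if $Y$ is bounded.

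We first define the width functional. Group the resolution levels $j\ge0$ into blocks $\mathcal B_k=\{j:2^k\le j+1<2^{k+1}\}$, $k\ge0$. Let $H$ be a finite nonzero measure on $(0,\infty]$. For $J\ge0$ and $2^k\le J+1$, let $\omega_k(H,J)$ be the positive root of $\omega=R_k(\omega)$, where
$$R_k(\omega)=\sum_{j\in\mathcal B_k,\ j\le J}\int\min\{2^{-\beta j},\,2^{k+dj}z/\omega\}\,H(dz).\tag{2}$$
The root exists and is unique because $R_k$ is positive, bounded, continuous and nonincreasing. The first root $\omega_0(H)$ does not depend on $J$. Put
$$\Omega(H,J)=\sum_k\omega_k(H,J),\quad J(H)=\min\{J\ge0:\Omega(H,J)>2^{-sJ}\},\quad W(H)=2^{-sJ(H)}.$$
The minimum in (2) compares the bias from dropping a case of weight $z$ at level $j$ with the variance from keeping it. The factor $2^k$ pays for simultaneity.

Define the measure $H_n$, for any real $n>0$, by
$$\int\phi\,dH_n=E\Big[a(Y)\,\phi\Big(\frac{a(Y)}{n\pi(Y)}\Big)\Big],$$
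and let $W_n=W(H_n)$. We write $H_n^\circ$ and $W_n^\circ$ for these objects when $a(y)$ is replaced by $1+|y|$.

We next construct the weights. Order the cases so that $Y_1\le\dots\le Y_n$, breaking ties by the original labels, and put $b_i=a(Y_i)/n$. Add a dummy case with $\delta_{n+1}=1$ and $b_{n+1}=0$. The donor of case $i$ is $\nu(i)=\min\{i'\ge i:\delta_{i'}=1\}$. Set
$$A_i=\sum_{i':\,\nu(i')=i}b_{i'}\quad(i\le n+1),\qquad w_i=A_i/a(Y_i)\quad(i\le n).$$
Incomplete cases get weight zero. Let $\hat H$ put mass $A_i$ at the point $A_i$ for each $i\le n+1$, and let $\hat W=W(\hat H)$.

Let $r=\lceil s\rceil-1$. On the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, let $\mathcal S_j$ and $\mathcal V_j$ be the piecewise polynomials of degree at most $r$ and $2r$. Write $\Pi_j$ for the $L^2(dx)$ projection onto $\mathcal V_j$ and for its kernel. Let $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. Given a level $J$ and thresholds $\tau_j$, we estimate $g_0=f$ and $g_1=mf$ by
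$$\hat g_l(x)=\sum_{j=0}^J\sum_{i=1}^n w_iY_i^l\,1\{A_i\le\tau_j\}\,\Delta_j(x,X_i),\qquad l=0,1.\tag{3}$$
For functions $u,v$, let $T_uv$ be the element of $\mathcal S_J$ that solves
$$\int\phi\,(u\,T_uv-v)\,dx=0\quad\text{for all }\phi\in\mathcal S_J,$$
and set $T_uv=0$ if there is no unique solution. Our estimator $\hat m$ is $T_{\hat g_0}\hat g_1$, clipped to $[-L,L]$ with $L$ as in (A1) below, and computed with
$$J=\hat J:=J(\hat H)-1,\qquad \tau_j=\omega_k(\hat H,\hat J)\,2^{-k-(\beta+d)j}\quad(j\in\mathcal B_k).\tag{4}$$
If $\hat J=-1$, set $\hat m=0$.

For $t>0$, the Hölder norm $\|\phi\|_t$ is the largest of the suprema of the derivatives of order below $t$ and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of the derivatives of order $\lceil t\rceil-1$. Fix $B\ge1$, $L\ge2B$ and an integer $M$. We use the following assumptions.

**(A1)** *$\|m\|_s\le L$ and $f\ge1/L$.*

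**(A2)** *$(1+|Y|)\,\|p(\cdot\mid Y)\|_\beta\le L\,a(Y)$ almost surely.*

**(A3)** *$a(Y)\ge1+|Y|$ almost surely, $Ea^2(Y)\le B^2$, and $E|Y-EY|\ge1/B$.*

**(A4)** *The function $a(1-\pi)/\pi$, with values in $[0,\infty]$, is monotone on each of at most $M$ intervals that partition $\mathbb R$.*

Assumption (A2) concerns smoothness in $x$ only, and $\beta$ may be arbitrarily small. It takes the place of the smoothness condition on the joint density in Cai et al. (2020); neither condition implies the other.

Assumption (A4) allows $\pi$ to jump and to vanish on intervals. Neither the intervals nor the directions of monotonicity need to be known. For constant $a$ it says that $\pi$ is piecewise monotone. For $a(y)=(1+|y|)^q$ it holds with a finite $M$ for logistic, probit, truncated logistic and stratified selection. A restriction of some kind is natural in view of the impossibility theorem of Robins and Ritov (1997).

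Let $\mathcal P$ be the class of laws satisfying (1) and (A1)–(A4), and $\mathcal P(F,\pi)$ the subclass with given $F$ and $\pi$. Throughout, $(F,\pi)$ satisfies (A3) and (A4). In Theorems 1, 2 and 4 and Corollary 1, constants depend only on $(d,s,\beta,B,L,M)$ and on their subscripts. In particular, $F$ and $\pi$ may change with $n$.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all $n\ge1$ and $P\in\mathcal P$,*
$$P\big\{|\hat m(x)-m(x)|\le C_\alpha\hat W\ \text{ for all }x\in[0,1]^d\big\}\ge1-\alpha.$$
*Moreover, $E\hat W\le CW_n$ and $E\|\hat m-m\|_\infty\le CW_n$.*

By the width of a band we mean its largest width over $x$. The procedures in the next theorem may depend on $F$ and $\pi$.

**Theorem 2.** *For every $\epsilon>0$, $n\ge1$ and $(F,\pi)$ there is $P_0\in\mathcal P(F,\pi)$ with the following property. Any band with coverage at least $1-\alpha$ throughout $\mathcal P(F,\pi)$ has width at least $c_\epsilon W_n^\circ$ with $P_0$-probability at least $1-2\alpha-\epsilon$. Moreover, every estimator $\check m$ satisfies*
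$$\sup_{P\in\mathcal P(F,\pi)}E\|\check m-m\|_\infty\ge cW_n^\circ.$$

Together the two theorems give our main conclusion.

**Corollary 1.** *Let $\alpha<1/2$ and $a(Y)\le B(1+|Y|)$ almost surely. For every $n$ and $(F,\pi)$, the minimax uniform risk over $\mathcal P(F,\pi)$ and the minimax expected width of a level $1-\alpha$ SCB both lie between $c_\alpha W_n$ and $C'_\alpha W_n$. The band $\hat m\pm C_\alpha\hat W$ attains this order for all $(F,\pi)$ simultaneously.*

The law $P_0$ has conditional densities that are infinitely differentiable in $x$. Thus a valid band can adapt fully to $(F,\pi)$, although it cannot benefit from extra smoothness, as in Low (1997).

### 2.2 Explicit rates and the cost of a single bandwidth

Let $r_n=(\log n/n)^{s/(2s+d)}$ be the full data rate. For a fixed pair $(F,\pi)$, the following condition describes polynomially weak overlap.

**(A5)** *For some positive constants, $a(y)\le C(1+|y|)^q$ and $Ee^{c|Y|}<\infty$. Also, $\log P\{\pi(Y)\le t\}/\log t\to\gamma\in(0,\infty]$ as $t\downarrow0$.*

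**Theorem 3.** *Fix $(F,\pi)$ and let $n\to\infty$.*

*(a) One has $\liminf W_n/r_n>0$. Put $\vartheta=1$ if $\beta<s$ and $\vartheta=s/(s+d)$ if $\beta=s$. Then $W_n=O(r_n)$ if and only if $E\{a^{1+\vartheta}(Y)\pi^{-\vartheta}(Y)\}<\infty$.*

*(b) Under (A5), $\omega_0(H_n)=n^{-1/\max(2,\,1+1/\gamma)+o(1)}$ and $W_n=n^{-1/\kappa+o(1)}$, where*
$$\kappa=\begin{cases}2+d/s,&\gamma\ge1,\\ 2+d/s+(1-\beta/s)(1/\gamma-1),&\beta/(\beta+d)\le\gamma\le1,\\ 1+1/\gamma,&\gamma\le\beta/(\beta+d).\end{cases}$$

Taking $a(y)=1+|y|$ gives the same statements for $W_n^\circ$. Under (A5), Theorems 1 and 2 therefore match in exponent for every polynomial envelope. In the last regime the exponent does not depend on the dimension or the smoothness.

Call an estimator *$h$-local* if its value at $x$ uses only the pairs $(Y_i,\delta_i)$, the list of complete cases with $|X_i-x|_\infty\le h$, and the covariates of those cases. The estimator of Cai et al. (2020) is $h$-local. It remains so if its weights are replaced by any function of the pairs $(Y_i,\delta_i)$, such as trimmed true weights.

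**Theorem 4.** *For $0<h\le1/4$, every $h$-local estimator $\check m$ satisfies*
$$\sup_{P\in\mathcal P(F,\pi)}E\|\check m-m\|_\infty\ge c\,\omega_0(H^\circ_{nh^d}).$$

Suppose (A5) holds with $\gamma<1$. By Theorem 3(b), the larger of this bound and the usual smoothing bias $h^s$ is at least $n^{-1/(1+1/\gamma+d/s)+o(1)}$, whatever $h$ is. Since $1+1/\gamma+d/s>\kappa$, this exceeds $W_n$ by a power of $n$ for every $\beta>0$.

### 2.3 Implementation with asymptotically exact coverage

The constant $C_\alpha$ is conservative. After slight undersmoothing, a bootstrap quantile can replace it, and $B,L,M$ are then not needed.

Let $\Lambda=\exp(\sqrt{\log n})$ and compute (3) with
$$J=\hat J+\lceil\log_2\Lambda\rceil,\qquad \tau_j=\theta\,2^{-(\beta+d)j},\qquad\theta=2^s\Lambda^{d+1}\hat W.\tag{5}$$
Let $j_i$ be the largest $j\le J$ with $A_i\le\tau_j$, or $-1$ if there is none. The sum over $j$ telescopes to $\hat g_l=\sum_iw_iY_i^lK_i$, where $K_i=\Pi_{j_i}(\cdot,X_i)$. Each complete case thus has its own bandwidth $2^{-j_i}$. Put
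$$\tilde m=T_{\hat g_0}\hat g_1,\qquad\tilde\xi_i=w_iT_{\hat g_0}\{(Y_i-\tilde m)K_i\}.$$
Let $\hat c_\alpha$ be the $1-\alpha$ quantile, given the data, of $\|\sum_i\zeta_i\tilde\xi_i\|_\infty$, where the $\zeta_i$ are independent standard normal variables.

**Theorem 5.** *Fix a law satisfying (A1)–(A5) with $\gamma>\beta/(\beta+d)$. Suppose that $P(\varepsilon\ne0)>0$ and that $\pi$ is bounded away from zero on compact sets. Then*
$$P\{\|\tilde m-m\|_\infty\le\hat c_\alpha\}\to1-\alpha,$$
*and $\hat c_\alpha=O_p(n^\eta W_n)$ for every $\eta>0$.*

## 3. Examples

Let $Y=m(X)+\sigma(X)Z$ with $Z$ independent of $X$. Suppose that $f,m,\sigma$ have finite $\|\cdot\|_s$ norms and that $f,\sigma$ are bounded away from zero. Take $\beta=s$ and a selection slope $\alpha_1\ne0$. Optimality below refers to the class $\mathcal P(F,\pi)$ containing this law, with $B,L,M$ large enough.

*Gaussian errors.* Here $p(\cdot\mid y)$ is proportional to the exponential of a function with Hölder norm $O(1+y^2)$. That function varies by at most one on cubes whose side is a negative power of $1+|y|$, up to a constant. Hence (A2) holds with a polynomial envelope.

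Logistic selection has $\gamma=\infty$, so the optimal width is of order $r_n$. Probit selection has $\gamma=1/(\alpha_1\|\sigma\|_\infty)^2$. The optimal width is of order $r_n$ if $(\alpha_1\|\sigma\|_\infty)^2<1+d/s$, and is polynomially larger under the reverse strict inequality. Theorem 5 covers the logistic case and the first probit case, and hence all simulation designs of Cai et al. (2020).

*Student errors.* Let $\sigma$ be constant, let $Z$ have $\nu>2$ degrees of freedom, and let selection be logistic. Then (A2) holds with $a(y)=1+|y|$, and $E[a(Y)1\{\pi(Y)\le n^{-c}\}]\asymp(\log n)^{1-\nu}$ for every $c>0$. Taking $c=1$ in (2) gives $\omega_0\gtrsim(\log n)^{1-\nu}$. Taking $c=1/2$ and $\omega=n^{-1/4}$ in (A.1) below gives a matching bound on $\Omega$ for $J=O(\log\log n)$. Thus $W_n\asymp(\log n)^{1-\nu}$. No finite number of error moments guarantees a band of polynomially small width under logistic selection.

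*A critical case.* Now let $Y$ be bounded, $a$ constant, $\beta=s$, and $P\{\pi(Y)\le t\}\asymp t^{s/(s+d)}$. At the relevant levels, every term of (2) has the same order $\{2^k/(n\omega)\}^{s/(s+d)}$. Each complete block then has $\omega_k\asymp2^kn^{-s/(2s+d)}$, and $W_n\asymp n^{-s/(2s+d)}\log n$. All resolutions contribute, and the power of the logarithm differs from that in $r_n$.

## 4. Concluding Remarks

Positivity is not needed for simultaneous inference with covariates missing at random. The cost of its failure is measured by $W_n$, and the responses and missingness indicators suffice to choose a band of that width.

Our bounds match up to constants when the envelope is comparable to $1+|y|$. For larger envelopes we have shown that they match in exponent under (A5), and up to constants under the moment condition of Theorem 3(a). Theorem 5 concerns a fixed law and does not cover $\gamma\le\beta/(\beta+d)$. Exact calibration in that range, sharp constants and numerical performance are left open.

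## Appendix

Positive constants $c,C$ may change from line to line. Since $R_k$ is nonincreasing and $\Omega(H,\cdot)$ is nondecreasing, for all $\omega>0$ and $J\ge0$,
$$\min\{\omega,R_k(\omega)\}\le\omega_k\le\max\{\omega,R_k(\omega)\},\tag{A.1}$$
$$2^{-s}\min\{2^{-sJ},\Omega(H,J)\}\le W(H)\le\max\{2^{-sJ},\Omega(H,J)\}.\tag{A.2}$$
If $J(H)\ge1$, then $\omega_0(H)\le\Omega(H,J(H)-1)\le2^sW(H)$. Substitution in (2) shows that
$$\omega_0(\hat H)=\|A\|:=\Big(\sum_{i\le n+1}A_i^2\Big)^{1/2}\ge n^{-1/2}.$$
Summing geometric series gives
$$\Psi(H,J,\omega):=\sum_{j\le J}\int\min\Big\{2^{-\beta j},\frac{2^{dj}z}{\omega}\Big\}dH\asymp\int\min\Big\{1,\Big(\frac z\omega\Big)^{\frac\beta{\beta+d}},\frac{2^{dJ}z}\omega\Big\}dH.\tag{A.3}$$

Taylor's theorem and the equivalence of norms on polynomials give three facts.

- $|\Pi_j(x,x')|\le C2^{dj}$, and the kernel vanishes unless $x,x'$ lie in the same cube of level $j$.
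- $\|\Delta_j\phi\|_\infty\le C2^{-\beta j}\|\phi\|_\beta$.
- There is a set $G_j$ of at most $C2^{dj}$ points with $\|v\|_\infty\le C\max_{G_j}|v|$ for all $v\in\mathcal V_j$.

We also use Bernstein's maximal inequality. If each $Z(x)$, $x\in G$, is a sum of independent centered terms bounded by $b$, with total variance at most $V$, then
$$E\max_G|Z|\le C\{\sqrt{V\log(2|G|)}+b\log(2|G|)\}.\tag{A.4}$$

### A.1 Properties of the weights and the estimator

Let $E_Y$ denote expectation given the responses. Under it the $\delta_i$ are independent Bernoulli variables with means $\pi_i=\pi(Y_i)$. Cut $\{1,\dots,n\}$ into consecutive intervals $I_t$, closing each as soon as its sum of $\pi_i$ reaches one. All these sums are below two, and all but the last are at least one. Put
$$\ell_t=\sum_{i\in I_t}b_i,\qquad N_t=\sum_{i\in I_t}\delta_i,\qquad D^2=\sum_t\ell_t^2\ge1/n.$$
Let $\mathcal E_{tt'}$ be the event that the intervals strictly between $I_t$ and $I_{t'}$ contain no complete case. Its conditional probability is at most $e^{1-|t-t'|}$.

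**Lemma A.1.**

*(a) For all $\lambda>0$, $E\int\min(1,\lambda z)\,d\hat H\le C\int\min(1,\lambda z)\,dH_n$.*

*(b) $E_Y(D^2/\|A\|^2)\le3$.*

*(c) If $\chi_1,\dots,\chi_n\in[-1,1]$ are functions of the responses and $q\ge2$, then*
$$\Big\{E_Y\Big|\sum_{i\le n}(A_i-b_i)\chi_i\Big|^q\Big\}^{1/q}\le C_qD.$$

**Proof of Lemma A.1(a).** The integral on the left equals $\sum_ib_i\min(1,\lambda A_{\nu(i)})$. For $i\in I_t$ we have $A_{\nu(i)}\le\sum_{t'}\ell_{t'}1(\mathcal E_{tt'})$. With $\Gamma(\ell)=\ell\min(1,\lambda\ell)$, the conditional expectation of the integral is at most
$$\sum_{t,t'}e^{1-|t-t'|}\ell_t\min(1,\lambda\ell_{t'})\le\sum_{t,t'}e^{1-|t-t'|}\{\Gamma(\ell_t)+\Gamma(\ell_{t'})\}\le C\sum_t\Gamma(\ell_t).$$
The indices in $I_t$ with $b_i<\pi_i\ell_t/4$ carry at most half of $\ell_t$. Hence $\Gamma(\ell_t)\le8\sum_{I_t}b_i\min(1,\lambda b_i/\pi_i)$. Sum over $t$ and take expectations. ∎

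**Proof of Lemma A.1(b).** The donor classes cut $I_t$ into at most $N_t+1$ pieces, so $\|A\|^2\ge\sum_t\ell_t^2/(N_t+1)$. By the Cauchy–Schwarz inequality, $D^2/\|A\|^2\le D^{-2}\sum_t\ell_t^2(N_t+1)$. Finally, $E_YN_t\le2$. ∎

**Proof of Lemma A.1(c).** Put $\chi_{n+1}=0$, $u_1=b_1$ and $u_{i+1}=b_{i+1}+(1-\delta_i)u_i$. Then $A_i=\delta_iu_i$, and $u_i$ is determined by $\delta_1,\dots,\delta_{i-1}$.

Changing $\delta_i$ from zero to one moves the amount $u_i$ from donor $\nu(i+1)$ to donor $i$. The Doob martingale of $\sum A_i\chi_i$ therefore has increments
$$(\delta_i-\pi_i)\,u_i\,\{\chi_i-E_Y\chi_{\nu(i+1)}\}.$$
For $i\in I_t$ we have $u_i\le\bar u_t:=\sum_{t'\le t}\ell_{t'}1(\mathcal E_{tt'})$, and $\bar u_t$ is independent of $N_t$. Since $(\delta_i-\pi_i)^2\le\delta_i+\pi_i$, the squared increments sum to at most $4\sum_t(N_t+2)\bar u_t^2$. Each moment of $N_t$ is bounded by a constant, and
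$$\|\bar u_t\|_{L^q}\le\sum_{t'}\ell_{t'}e^{(1-|t-t'|)/q}.$$
Minkowski's and Young's inequalities bound the $L^{q/2}$ norm of the sum of squared increments by $C_qD^2$. Burkholder's inequality then bounds the $L^q$ norm of the centered sum by $C_qD$.

It remains to bound the mean. Let $v_i=E_Yu_i-b_i$, so that $0\le v_i\le CD$. We have
$$v_{i+1}=(1-\pi_i)(v_i+b_i),\qquad b_i-E_YA_i=v_{i+1}-v_i.$$
The absolute mean is thus at most the total variation of $(v_i)$.

Put $o_i=b_i(1-\pi_i)/\pi_i$. The recursion shows that $v_{i+1}$ lies between $v_i$ and $o_i$, also when $\pi_i=0$. Consider a stretch on which $o_i$ is nondecreasing. Once $v_i\le o_i$, we get $v_i\le v_{i+1}\le o_i\le o_{i+1}$, so this inequality persists. Hence $(v_i)$ changes direction at most once on the stretch. The nonincreasing case is symmetric. By (A4), the total variation is at most $2M\max_iv_i\le CD$. ∎

Let $\mathcal G$ be the $\sigma$-field generated by all pairs $(Y_i,\delta_i)$. By (1), given $\mathcal G$ the $X_i$ are independent with densities $p(\cdot\mid Y_i)$. Put $\phi_{li}=Y_i^lp(\cdot\mid Y_i)$ and
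$$U=\sum_{l=0}^1\sum_{j\ge0}\Big\|\Delta_j\Big(\sum_iw_i\phi_{li}-g_l\Big)\Big\|_\infty.$$

**Lemma A.2.** *One has $EU\le CE\|A\|$, and $P(U>t\|A\|)\le Ct^{-1/2}$ for $t\ge1$. For any $\mathcal G$-measurable $J$ and $\tau_j$,*
$$\|E(\hat g_l\mid\mathcal G)-\Pi_Jg_l\|_\infty\le U+C\sum_{j\le J}2^{-\beta j}\sum_iA_i1\{A_i>\tau_j\}.\tag{A.5}$$

**Proof.** By (A2), $\|\Delta_j\phi_{li}\|_\infty\le C2^{-\beta j}a(Y_i)$, which gives (A.5). Write
$$\sum_iw_i\phi_{li}-g_l=\sum_{i\le n}(A_i-b_i)\frac{\phi_{li}}{a(Y_i)}+\Big(\frac1n\sum_i\phi_{li}-g_l\Big).$$
Apply $\Delta_j$ and take the maximum over $G_j$. By Lemma A.1(c), the first term contributes at most $C2^{dj/q-\beta j}D$ in $E_Y$-mean. By symmetrization, the maximal inequality for Rademacher sums and (A3), the second contributes at most $C\sqrt{j+1}\,2^{-\beta j}n^{-1/2}$ in mean.

Take $q>d/\beta$ and sum over $j$. Since $D\ge n^{-1/2}$, we get $E(U/D)\le C$ and $EU\le CED$. Lemma A.1(b) with Jensen's inequality gives $ED\le\sqrt3\,E\|A\|$. Markov's inequality, applied to $U/D$ and to $D^2/\|A\|^2$, gives the tail bound. ∎

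**Lemma A.3.** *Let $e_n=\max_l\|\hat g_l-\Pi_Jg_l\|_\infty\le1/(2L)$ and $m_J=T_fg_1$. On every cube $Q$ of level $J$,*
$$\sup_Q|T_fv|+\sup_Q|T_{\hat g_0}v|\le C\sup_Q|v|,\qquad\sup_Q|(T_{\hat g_0}-T_f)v|\le Ce_n\sup_Q|v|.$$
*Moreover, $\|m_J-m\|_\infty\le C2^{-sJ}$ and*
$$T_{\hat g_0}\hat g_1-m_J=T_{\hat g_0}\{(\hat g_1-\Pi_Jg_1)-m_J(\hat g_0-\Pi_Jf)\}.\tag{A.6}$$

**Proof.** A product of two elements of $\mathcal S_J$ lies in $\mathcal V_J$. Hence, for $\phi\in\mathcal S_J$,
$$\int\phi^2\hat g_0\ge\int\phi^2f-e_n\int\phi^2\ge\frac1{2L}\int\phi^2.$$
Both linear systems are therefore uniquely solvable. Testing with the restriction of the solution to $Q$, and comparing norms on polynomials, gives the first bound. The second follows from
$$(T_{\hat g_0}-T_f)v=T_{\hat g_0}\{(T_fv)(\Pi_Jf-\hat g_0)\}.$$
Let $m^*\in\mathcal S_J$ be a piecewise Taylor polynomial of $m$. Then $m_J-m^*=T_f\{(m-m^*)f\}$ and $f\le LB$, which gives the bias bound. Finally, $\Pi_Jg_1-m_J\Pi_Jf$ is orthogonal to $\mathcal S_J$, which gives (A.6). ∎

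### A.2 Proofs of the results in Section 2

**Proof of Theorem 1.** Fix $J$. Apply (A.1) to $\hat H$ at $\omega=\omega_k(H_n,J)$ and use Lemma A.1(a). This gives
$$E\omega_k(\hat H,J)\le C\omega_k(H_n,J).\tag{A.7}$$
Using (A.2) with $J=J(H_n)-1$, we get $E\hat W\le CW_n$ and $E\|A\|\le CW_n$. If $J(H_n)=0$, these bounds hold because $W_n=1$, $\hat W\le1$ and $\omega_0(H_n)\le B$.

If $\hat J=-1$, then $\|\hat m-m\|_\infty\le L=L\hat W$. Otherwise write $\hat\omega_k=\omega_k(\hat H,\hat J)$, so that $\|A\|\le\sum_k\hat\omega_k\le2^s\hat W$. By (4), equation (2) reads
$$\hat\omega_k=\sum_{j\in\mathcal B_k,\,j\le\hat J}\sum_i\Big[2^{-\beta j}A_i1\{A_i>\tau_j\}+\frac{2^{k+dj}}{\hat\omega_k}A_i^21\{A_i\le\tau_j\}\Big].\tag{A.8}$$
In particular, the last term of (A.5) is at most $C\hat W$.

Let $Z_k$ be the part of $\hat g_l-E(\hat g_l\mid\mathcal G)$ that comes from levels in $\mathcal B_k$. In the next two displays, $j$ runs over the levels in that block at which case $i$ is kept. The $i$th summand of $Z_k$ is bounded by
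$$CA_i\sum_j2^{dj}\le C\hat\omega_k2^{-k}\sum_j2^{-\beta j}\le C\hat\omega_k2^{-k}.$$
Since $(1+|Y_i|)^2\|p(\cdot\mid Y_i)\|_\infty\le La^2(Y_i)$, its conditional variance is at most
$$CA_i^2\Big(\sum_j2^{dj/2}\Big)^2\le CA_i^2\sum_j2^{dj}.$$
By (A.8), the total variance is at most $C\hat\omega_k^22^{-k}$. Also $Z_k\in\mathcal V_{2^{k+1}}$ and $\log(2|G_{2^{k+1}}|)\le C2^k$. So (A.4) gives $E(\|Z_k\|_\infty\mid\mathcal G)\le C\hat\omega_k$. Summing over $k$ yields $E(e_n\mid\mathcal G)\le C(\hat W+U)$.

By Lemma A.3, $\|\hat m-m\|_\infty\le C(e_n+\hat W)$. Clipping makes this true also when $e_n>1/(2L)$. The risk bound now follows from $EU\le CE\|A\|\le CW_n$. Coverage follows from Markov's inequality given $\mathcal G$, the tail bound in Lemma A.2, and $\|A\|\le2^s\hat W$. ∎

**Proof of Theorem 2.** Write $a^\circ(y)=1+|y|$, $J=J(H_n^\circ)$ and $\omega_k=\omega_k(H_n^\circ,J)$. Thus $\Omega=\sum_k\omega_k>W_n^\circ=2^{-sJ}$. For $j\in\mathcal B_k$ with $j\le J$, put
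$$t_j(y)=\frac{W_n^\circ}{\Omega}\min\Big\{2^{-\beta j},\frac{2^{k+dj}a^\circ(y)}{n\pi(y)\omega_k}\Big\},\qquad q_j^2=n2^{-dj}E\{\pi(Y)t_j^2(Y)\}.$$
Use (2), and for the last inequality bound one factor $t_j$ by the second entry of the minimum. This gives
$$t_j\le2^{-\beta j},\qquad\sum_jE\{a^\circ(Y)t_j(Y)\}=2^{-sJ},\qquad\sum_{j\in\mathcal B_k}q_j^2\le2^k.\tag{A.9}$$

*The base law.* Let $\mu=EY$. Take a smooth $\psi_0$ with integral zero over $[0,1]^d$ that equals one on $[1/4,3/4]^d$. For $\varrho\in\{0,\varrho_0\}$, put
$$p_0(x\mid y)=1+\varrho\,\psi_0(x)\{\operatorname{sign}(y-\mu)-E\operatorname{sign}(Y-\mu)\}.$$
The marginal density of $X$ is one, and the regression function is $m_0=\mu+\varrho E|Y-\mu|\,\psi_0$. It equals a constant $\mu_\varrho$ on $[1/4,3/4]^d$. Choose $\varrho_0>0$ so small that $\|p_0(\cdot\mid y)-1\|_\beta\le1/4$ and $\|m_0-\mu\|_s\le1/2$.

By (A3), $|y-\mu_0|+|y-\mu_{\varrho_0}|\ge ca^\circ(y)$. We can therefore choose $\varrho$ so that
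$$\sum_jE\{|Y-\mu_\varrho|t_j(Y)\}\ge cW_n^\circ.\tag{A.10}$$
Together with $(F,\pi)$, this defines $P_0$.

*The alternatives.* Take a smooth $\psi$ supported in $[-1/8,1/8]^d$, with integral zero and equal to one near the origin. For $u\in[3/8,5/8]^d$, put $\psi_{ju}(x)=\psi(2^j(x-u))$ and define $P_u$ through
$$p_u(x\mid y)=p_0(x\mid y)+\eta\operatorname{sign}(y-\mu_\varrho)\sum_{j\le J}t_j(y)\psi_{ju}(x).$$

If $|c_j|\le2^{-tj}$, then $\|\sum_jc_j\psi_{ju}\|_t\le C_t$. Indeed, derivatives of order below $t$ are bounded by geometric series. For noninteger $t$, the increments of the top derivatives are at most
$$C\sum_j2^{-j(t-\lfloor t\rfloor)}\min(1,2^j|x-x'|)\le C|x-x'|^{t-\lfloor t\rfloor}.$$
For integer $t$, the derivatives of order $t$ of the summands are bounded and are supported in annuli of bounded overlap.

It follows that $\|p_u(\cdot\mid y)-p_0(\cdot\mid y)\|_\beta\le C\eta$. By (A.9), the marginal density satisfies $\|f_u-1\|_s\le C\eta$. Direct calculation gives
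$$m_u-m_0=\frac\eta{f_u}\sum_jE\{|Y-\mu_\varrho|t_j(Y)\}\psi_{ju},$$
so that $\|m_u-m_0\|_s\le C\eta$ too. For small $\eta$, all these laws lie in $\mathcal P(F,\pi)$. By (A.10), $m_u(u)-m_0(u)\ge c\eta W_n^\circ$.

*The second moment.* The likelihood ratio of one observation is $1+\delta(p_u-p_0)/p_0$. Let $\mathcal L_u$ be the likelihood ratio of the sample. Then
$$E_0\mathcal L_u\mathcal L_{u'}\le\exp\Big[nE\Big\{\pi(Y)\int\frac{|p_u-p_0|\,|p_{u'}-p_0|}{p_0}\,dx\Big\}\Big].$$
Let $N=-\log_2(4|u-u'|_\infty)\ge0$. The integral $\int|\psi_{ju}\psi_{j'u'}|$ is at most $C2^{-d\max(j,j')}$, and it vanishes unless $\min(j,j')\le N$. By the Cauchy–Schwarz inequality, the exponent is at most
$$C\eta^2\sum_{\min(j,j')\le N}q_jq_{j'}2^{-d|j-j'|/2}\le C\eta^2\sum_jq_j^22^{-d(j-N)_+/2}\le C\eta^2(N+1).$$
The last step uses $\sum_{j\le N}q_j^2\le2(N+1)$ and $q_j^2\le j+1$, both from (A.9).

For independent uniform $u,u'$, we have $P(N\ge t)\le2^{1-t}$. Hence $E\exp\{C\eta^2(N+1)\}\to1$ as $\eta\to0$. For $\eta$ small in terms of $\epsilon$, the uniform mixture of the sample laws under $P_u$ is within total variation distance $\epsilon$ of the sample law under $P_0$.

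Consider the event that a valid band contains $m_0$ and has width below $c\eta W_n^\circ$. On this event the band misses every $m_u$, so the event has probability at most $\alpha$ under each $P_u$. Its $P_0$-probability is then at most $\alpha+\epsilon$. Coverage under $P_0$ gives the first claim. The same comparison for the event $\|\check m-m_0\|_\infty<c\eta W_n^\circ/2$ gives the second. ∎

**Proof of Corollary 1.** Let $R_k$ and $R_k^\circ$ be the functions (2) for $H_n$ and $H_n^\circ$. If $a\le Ba^\circ$, then $R_k(B\omega)\le BR_k^\circ(\omega)$. By (A.1), $\Omega(H_n,J)\le B\,\Omega(H_n^\circ,J)$, and (A.2) gives $W_n\le2^sBW_n^\circ$. Now apply Theorem 1, and Theorem 2 with $\epsilon=1/2-\alpha$. ∎

**Proof of Theorem 3(a).** Constants may now depend on the fixed law. Let $\omega=Kr_n$ and choose $J$ with $\omega\le2^{-sJ}<2^s\omega$. Since $a\ge1$ and $a/\pi\ge1$, the term $j=J$ of (2) is at least $\min\{\omega,cK^{-2-d/s}\omega\}$. For small $K$, (A.1) and (A.2) give $W_n\ge cr_n$.

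Suppose the stated moment is finite, and take $K=1$. If $\beta<s$, the second entry of the minimum gives $\omega_k^2\le C2^{k+dJ}/n$. If $\beta=s$, then (A.3) gives $\omega_k^{1+\vartheta}\le C(2^k/n)^\vartheta$. In both cases, summing over $2^k\le J+1$ gives $\Omega\le Cr_n$. Hence $W_n\le Cr_n$.

Suppose the moment is infinite, and fix any $K$. For fixed $l\ge0$, the minimum in (2) at $j=J-l$ and $z=a/(n\pi)$, divided by $\omega$, is eventually at least
$$\min\{2^{-\beta(J-l)}/\omega,\ c_K2^{-dl}a/\pi\}.$$
If $\beta<s$, take $l=0$; the first entry tends to infinity. If $\beta=s$, the first entry is at least $2^{sl}$, and we maximize over $l$. In either case the sum of these ratios over $J/2\le j\le J$ has lower limit at least $c_K(a/\pi)^\vartheta$.

These levels meet at most two blocks. By Fatou's lemma, $\max_kR_k(\omega)/\omega\to\infty$. So $W_n\ge2^{-s}Kr_n$ for large $n$, and $K$ was arbitrary. ∎

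**Proof of Theorem 3(b).** If $\gamma>1$, Hölder's inequality gives $E(a^2/\pi)<\infty$. Then part (a) applies, and (2) gives $\omega_0\asymp n^{-1/2}$.

Let $\gamma\le1$, $\omega=n^{-\rho}$ with $0<\rho<1$, and $2^{-sJ}\asymp\omega$. By (A.1) and (A.2), $\Psi(H_n,J,\omega)\ge(J+1)\omega$ implies $W_n\ge c\omega$. Likewise, $\Psi(H_n,J,\omega)\le\omega/(J+1)$ implies $W_n\le C(J+1)\omega$.

The event $|Y|>\log^2n$ contributes less than any power of $1/n$ to (A.3), and outside it $a=n^{o(1)}$. Split according to dyadic values of $\pi$ down to $1/n$, where the integrand equals one. This gives
$$\frac{\Psi(H_n,J,\omega)}\omega=n^{o(1)}\max_{0<\tau\le1}\frac\tau\omega\min\Big\{1,\ (n\omega\tau^{1/\gamma})^{-\frac\beta{\beta+d}},\ \frac{\omega^{-d/s}}{n\omega\tau^{1/\gamma}}\Big\}.$$
The expression being maximized is at least one exactly when $\tau\ge\omega$ and
$$n\le\tau^{1-1/\gamma}\omega^{-2}\min\{(\tau/\omega)^{d/\beta},\omega^{-d/s}\}.$$
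The logarithm of the right side is piecewise linear in $\log\tau$. Its maximum on $[\omega,1]$ is attained at $\tau=1$, $\omega^{1-\beta/s}$ or $\omega$, and the largest of the three values is $\omega^{-\kappa}$. So $\Psi/\omega$ grows polynomially if $\rho\kappa>1$ and decays polynomially if $\rho\kappa<1$. This proves the claim for $W_n$.

The same splitting gives $R_0(\omega)=(n\omega)^{-\gamma}n^{o(1)}$. With (A.1), this proves the claim for $\omega_0$. ∎

**Proof of Theorem 4.** Let $\omega=\omega_0(H^\circ_{nh^d})\le B$. Repeat the construction in Theorem 2 with $u$ the center of the cube, the single level $j=0$, and
$$t_0=\min\{1,a^\circ/(nh^d\pi\omega)\}.$$
Then $E(a^\circ t_0)=\omega$ and $nh^dE(\pi t_0^2)\le1$. For small $\eta$, both laws lie in $\mathcal P(F,\pi)$, and $m_u(u)-m_0(u)\ge c\eta\omega$.

The value $\check m(u)$ is unchanged if all covariate values outside the window $|x-u|_\infty\le h$ are merged into one symbol. Given $Y=y$ and $\delta=1$, that symbol has $P_0$-probability at least $3/8$, and its probability changes by at most $C\eta t_0(y)h^d$. The window contributes at most $C\eta^2t_0^2(y)h^d$ to the chi-square divergence.

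One reduced observation therefore has divergence at most $C\eta^2h^dE(\pi t_0^2)\le C\eta^2/n$. For small $\eta$, the two reduced samples are within total variation distance $1/2$, and the bound follows. ∎

**Proof of Theorem 5.** We use three published bounds. Let $\Sigma$ be a $p\times p$ covariance matrix with unit diagonal. Distances below are suprema of differences of probabilities over rectangles.

1. If a sum of $n$ independent centered vectors, with entries bounded by $b$, has covariance $\Sigma$, its law is within $C\{b^2\log^7(2pn)\}^{1/6}$ of $N(0,\Sigma)$ (Chernozhukov et al. (2017), Proposition 2.1).
2. $N(0,\Sigma')$ is within $C\|\Sigma'-\Sigma\|_{\max}^{1/2}\log(2p)$ of $N(0,\Sigma)$ (Chernozhukov et al. (2022), Proposition 2.1).
3. Moving every face of a rectangle outward by at most $t$ adds at most $Ct\sqrt{\log(2p)}$ to its $N(0,\Sigma)$ probability (Nazarov's inequality; Chernozhukov et al. (2017), Lemma A.1).

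*Step 1: conditioning.* The law of $\hat W$ depends only on $(F,\pi)$. Applying Theorem 2 to the band of Theorem 1, with arbitrarily small $\alpha$ and $\epsilon$, therefore gives $W_n^\circ=O_p(\hat W)$. Since $\gamma>\beta/(\beta+d)$, we have $\kappa>\max(2,1+1/\gamma)$. By Theorems 1 and 3(b), (A.7), Lemma A.2 and (A5), with probability tending to one,
$$\|A\|+U\le n^{-c}\hat W,\qquad cn^{-1/2}\le\hat W\le n^{-c},\qquad\max_ia(Y_i)\le\log^Cn.\tag{A.11}$$

Call a complete case *good* if $E(\varepsilon^2\mid Y=Y_i)\ge c_0$, and *central* if $|Y_i|\le y_0$. Choose $c_0\in(0,1]$ and $y_0\ge L+1$ so that good central cases have positive probability. Every noncentral complete case is good, since $|m|\le L$.

With probability tending to one, there are at least $cn$ good central cases. Also, every central case but the first has $1/n\le A_i\le C\log n/n$, because $\pi$ is bounded below on $[-y_0,y_0]$. From now on we condition on $\mathcal G$ and work on these events. Then $J=O(\log n)$ and $\min_ij_i\to\infty$.

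*Step 2: bias and variance.* We have $\Psi(\hat H,\hat J,2^s\hat W)\le\Omega(\hat H,\hat J)\le2^s\hat W$, and every $A_i\le2^s\hat W$. Thus (A.3) and (5) give
$$\Psi(\hat H,J,\theta)\le C\Lambda^{-\beta/(\beta+d)}\hat W.\tag{A.12}$$
The right side of (A.5) and the bias $\|m_J-m\|_\infty$ are consequently at most $\Lambda^{-c}\hat W$.

Put $V=\sum_{i\le n+1}A_i^22^{dj_i}$ and $b^*=\max_iA_i2^{dj_i}$. Then
$$V\le\theta\,\Psi(\hat H,J,\theta)\le n^{o(1)}\hat W^2,\qquad b^*\le\|A\|^{\frac\beta{\beta+d}}\theta^{\frac d{\beta+d}}\le n^{-c}\hat W.$$
Since $\Omega(\hat H,\hat J+1)>\hat W$, one of its roots satisfies $\omega\ge c\hat W/\log n$. In (2), use the first entry of the minimum when $j>j_i$ and the second otherwise. This gives
$$\omega\le\Psi(\hat H,J,\theta)+CV\log n/\omega.$$
By (A.12), it follows that $V\ge c\hat W^2/\log^3n$.

*Step 3: linearization.* By (A.4), $e_n\le n^{o(1)}\hat W$ with probability tending to one. Put
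$$\xi_i=w_iT_f\{(Y_i-m_J)K_i\},\qquad Z=\sum_i(\xi_i-E\xi_i).$$
Replacing $T_{\hat g_0}$ by $T_f$ on the right side of (A.6) produces $\sum_i\xi_i$, with error at most $Ce_n^2$. By Step 2, with probability tending to one,
$$\|\tilde m-m-Z\|_\infty\le\Lambda^{-c}\hat W.\tag{A.13}$$

Let $Q_i$ be the cube of level $j_i$ containing $X_i$, and put $\bar\xi_i=w_i(1+|Y_i|)2^{dj_i}1_{Q_i}\le b^*$. Lemma A.3 and (A2) give, pointwise,
$$|\xi_i|\le C\bar\xi_i,\quad|\tilde\xi_i-\xi_i|\le Ce_n\bar\xi_i,\quad E\bar\xi_i\le LA_i,\quad E\bar\xi_i^2\le LA_i^22^{dj_i}.$$
Take a grid $G$ of polynomial size with $\max_G|v|\ge(1-1/n)\|v\|_\infty$ for all $v\in\mathcal S_J$. Apply (A.4) to the centered versions of $\sum_i\bar\xi_i^2(x)$ and $\sum_i\xi_i(x)\xi_i(x')$. Their terms are bounded by $Cb^{*2}$ and their variances by $Cb^{*2}V$. Also $\sum_i\|E\xi_i\|_\infty^2\le C\|A\|^2$. With probability tending to one, we obtain
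$$\max_{x,x'\in G}\Big|\sum_i\tilde\xi_i(x)\tilde\xi_i(x')-\operatorname{cov}\{Z(x),Z(x')\}\Big|\le n^{-c}\hat W^2.\tag{A.14}$$

*Step 4: nondegeneracy.* Test the equation defining $\xi_i$ with $1_{Q_i}\in\mathcal S_J$. Since $\int K_i=1$ and $\int|K_i|\le C$, uniformly in $i$,
$$\int_{Q_i}\xi_if=w_i\int(Y_i-m_J)K_i=w_i\{\varepsilon_i+o(1)\}.$$
By the Cauchy–Schwarz inequality and (A.11), each good case has $E\int\xi_i^2\ge A_i^22^{dj_i}/\log^Cn$.

The dummy case and the first central case contribute at most $2\|A\|b^*\le n^{-c}\hat W^2$ to $V$. The contributions of the other central cases agree up to a power of $\log n$, and a positive fraction of these cases are good. So the good cases contribute at least $V/\log^Cn$. Subtracting $C\|A\|^2$ for centering gives $\int\operatorname{var}Z(x)\,dx\ge\hat W^2/\log^Cn$.

The grid inequality applies to $E(Z\upsilon)\in\mathcal S_J$ for every random variable $\upsilon$ with $E\upsilon^2=1$. Hence
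$$\hat W/\log^Cn\le\sigma_*:=\max_G\operatorname{sd}Z(x)\le n^{o(1)}\hat W.$$

*Step 5: Gaussian approximation.* Let $G'$ be the set of grid points where $\operatorname{sd}Z(x)\ge\sigma_*/\log^2n$. By (A.4), (A.14) and the Gaussian maximal inequality, both $Z$ and the bootstrap process are $o_p(\sigma_*/\log n)$ uniformly on $G\setminus G'$.

Let $\mathcal M$ be the maximum absolute value over $G'$ of a centered Gaussian vector with the covariance of $Z$. Then $P(\mathcal M\le\sigma_*/\log n)\to0$. Standardize the coordinates in $G'$. Bounds 1 and 2 show that the distribution functions of $\max_{G'}|Z|$ and of its bootstrap counterpart are uniformly within $o(1)$ of that of $\mathcal M$.

By bound 3, $\mathcal M$ falls in any given interval of length $C\Lambda^{-c}\hat W$ with probability $o(1)$. This absorbs both (A.13) and the grid error. The distribution functions of $\|\tilde m-m\|_\infty$ and of the bootstrap supremum are therefore uniformly close, in probability, to the continuous distribution function of $\mathcal M$.

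For any $\epsilon>0$ small enough, $\hat c_\alpha$ then lies between the $1-\alpha-\epsilon$ and $1-\alpha+\epsilon$ quantiles of $\mathcal M$ with probability tending to one. This proves the coverage claim. These quantiles are $O(\sigma_*\sqrt{\log n})$, and $\hat W=O_p(W_n)$, which proves the width claim. ∎

## References

Abramson, I. S. (1982). On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* **10**, 1217–1223.

Andridge, R. R. and Little, R. J. A. (2010). A review of hot deck imputation for survey non-response. *Int. Stat. Rev.* **78**, 40–64.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* **89**, 1141–1177.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

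Cai, L., Gu, L., Wang, Q. and Wang, S. (2020). Simultaneous confidence bands for nonparametric regression with partially missing covariates. arXiv:2003.00117.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50**, 2562–2586.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Efromovich, S. (2011). Nonparametric regression with predictors missing at random. *J. Amer. Statist. Assoc.* **106**, 306–319.

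Gogolashvili, D. (2022). Importance weighting correction of regularized least-squares for target shift. arXiv:2210.09709.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Johnston, G. J. (1982). Probabilities of maximal deviations for nonparametric regression function estimates. *J. Multivariate Anal.* **12**, 402–414.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**, 2021–2042.

Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. *J. Econometrics* **136**, 189–211.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* **51**, 738–761.

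Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* **115**, 1851–1860.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16**, 285–319.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

Talagrand, M. (2005). *The Generic Chaining*. Springer.

Wang, C. Y., Wang, S., Gutierrez, R. G. and Carroll, R. J. (1998). Local linear regression for generalized linear models with missing data. *Ann. Statist.* **26**, 1028–1050.
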